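\documentclass[11pt, a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\PE{\mathbb{E}}
\def\rset{\mathbb{R}}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\rr}{\mathsf{r}_1}
\newcommand{\uu}{\mathsf{u}}
\newcommand{\Rn}{\mathsf{R}_n}
\newcommand{\bRn}{\bar{\mathsf{R}}_n}
\newcommand{\lk}{\underline{\kappa}}
\newcommand{\uk}{\bar{\kappa}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{H\hspace{-3pt}}

\begin{document}
\title{\bf A short proof of quasi-posterior contraction in sparse canonical correlation analysis via sample angles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse canonical correlation analysis (CCA) looks for a few variables in each of two datasets whose linear combinations are highly correlated. Zhu and Atchad\'e showed that a quasi-posterior distribution built from the sample Rayleigh quotient and a spike-and-slab prior contracts around the principal canonical vectors. We give a short, self-contained proof of their theorem. The proof measures angles in the inner product given by the denominator of the sample Rayleigh quotient. A single polarization inequality then controls the quotient from above and from below, and the required prior mass is the volume ratio of two balls. The argument also gives an explicit constant, a tail bound at least as strong as the original one, and no lower bound on the dimension.
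\end{abstract}

\section{Introduction}\label{sec:intro}
Canonical correlation analysis (CCA), introduced by Hotelling (\cite{hotelling}), summarizes the dependence between two random vectors by their most correlated linear combinations. When the variables outnumber the observations, the coefficients of these combinations are commonly assumed to be sparse. The minimax rate for estimating them was found in (\cite{gmrz}), and rate-optimal two-stage procedures are given in (\cite{gmz,tan}). Error bounds for maximizers of a constrained Rayleigh quotient can be found in (\cite{vulei}) for sparse principal components, and in (\cite{llc}) for generalized eigenvalue problems with generative priors.

Zhu and Atchad\'e (\cite{za}) took a quasi-Bayesian route, in which a spike-and-slab prior is tilted by the exponential of the sample Rayleigh quotient. Their main result (\cite[Theorem 2]{za}) bounds the mass that this distribution puts away from the principal canonical vectors. Its proof, the only one we know of, rests on four lemmas. Most of the work goes into comparing quotients with different denominators, and into evaluating a Gaussian integral over a cone.

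We prove the same theorem without either computation (see Theorem \ref{thm:1}). We scale both the candidate vector and the true vector so that their \emph{sample} denominators equal one. The difference of their Rayleigh quotients is then exactly a population curvature term plus the increment of one small quadratic form, and that increment is bounded by polarization. As for the integral, a Gaussian vector has the same distribution of directions as a uniform point in a ball, so it suffices to fit a small ball inside a large one.

The ingredients are classical, and our contribution is the way they are combined. Like (\cite{za}), we bound the numerator and the denominator of the posterior separately, as is usual in contraction theory (\cite{ggv}). Normalizing the true canonical vectors by sample covariance matrices is a device used in (\cite{gmz}). The polarization inequality (\ref{eq:polar}) is a form of a bound of Knyazev and Argentati (\cite{ka}; see also \cite[Section 3.2]{zak}). Inequality (\ref{eq:curv}) is the rank-one curvature bound of (\cite[Lemma 3.2.1]{vulei}), a version of which is also used in (\cite{za}). Estimating spherical caps through volumes of balls is standard in convex geometry (see e.g., \cite[Lecture 2]{ball}). We prove each of these facts in the form needed.

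The rest of the paper has the following plan. Section \ref{sec:meth} sets up the problem, states the theorem and compares the two proofs. Section \ref{sec:conc} concludes, and Appendix \ref{sec:proofs} contains the complete proof.

\section{Sparse CCA and the Rayleigh quotient quasi-posterior}\label{sec:meth}
We keep the setting of (\cite{za}). Consider centered random vectors $X\in\rset^{p_x}$ and $Y\in\rset^{p_y}$, with covariance matrices $\Sigma_x$, $\Sigma_y$ and cross-covariance $\Sigma_{xy}\eqdef\PE(XY^\T)$. Put $p\eqdef p_x+p_y$, and
\begin{equation}\label{eq:AB}
A\eqdef\begin{bmatrix}0&\Sigma_{xy}\\ \Sigma_{xy}^\T&0\end{bmatrix},\qquad
B\eqdef\begin{bmatrix}\Sigma_x&0\\0&\Sigma_y\end{bmatrix},\qquad
\Sigma\eqdef A+B.
\end{equation}
For a symmetric matrix $Q$ we write $Q[v]\eqdef v^\T Qv$. A principal canonical pair $(v_{x\star},v_{y\star})$ maximizes $v_x^\T\Sigma_{xy}v_y$ subject to $\Sigma_x[v_x]=\Sigma_y[v_y]=1$. The maximum is a correlation, which we denote by $\lambda_1\in[0,1]$. Let $\theta_\star$ be the vector $(v_{x\star}^\T,v_{y\star}^\T)^\T$ scaled so that $\|\theta_\star\|_2=1$, and let $s_\star\eqdef\|\theta_\star\|_0$ be its number of non-zero entries. Both blocks of $\theta_\star$ are non-zero, so $p\geq s_\star\geq2$.

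A dataset ${\bf Z}$ of size $n$ provides estimators $\hat\Sigma_x$, $\hat\Sigma_y$ (both symmetric) and $\hat\Sigma_{xy}$, from which $\hat A$, $\hat B$ and $\hat\Sigma=\hat A+\hat B$ are formed as in (\ref{eq:AB}). The sample Rayleigh quotient is
\[\Rn(\theta)\eqdef\frac{\hat A[\theta]}{\hat B[\theta]},\qquad\theta\in\rset^p.\]
As in (\cite{za}), the convention $0/0=0$ is in force throughout.

\begin{assumption}\label{H1}
$|\hat A[\theta]|\leq\hat B[\theta]$ for every $\theta\in\rset^p$.
\end{assumption}

\subsection{The quasi-posterior distribution}
Fix an integer $s\geq1$ and parameters $\uu>1$, $\rho_0>\rho_1>0$. Let $\Delta_s\eqdef\{\delta\in\{0,1\}^p:\|\delta\|_0\leq s\}$. The prior $\pi$ is the following probability measure on $\Delta_s\times\rset^p$. The selection vector $\delta$ has probability proportional to $p^{-\uu\|\delta\|_0}$. Given $\delta$, the coordinates of $\theta$ are independent, with $\theta_j\sim\mathbf{N}(0,\rho_{\delta_j}^{-1})$. Writing $\theta_\delta\eqdef(\theta_j\delta_j)_{j\leq p}$, the quasi-posterior distribution of (\cite{za}) with scaling parameter $\sigma_n>0$ is
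\begin{equation}\label{eq:post}
\Pi(\delta,\mathrm{d}\theta\vert{\bf Z})\propto e^{\sigma_n\Rn(\theta_\delta)}\,\pi(\delta,\mathrm{d}\theta).
\end{equation}

\subsection{Rate of contraction}\label{sec:rate}
The other two assumptions of (\cite{za}) concern the population and the data, respectively.

\begin{assumption}\label{H2}
The matrices $\Sigma_x$, $\Sigma_y$ and $\Sigma$ are positive definite, and the two largest eigenvalues of $S\eqdef B^{-1/2}\Sigma B^{-1/2}$ differ by $\gap>0$.
\end{assumption}

\begin{assumption}\label{H3}
We have $s\geq s_\star$, and there are constants $0<\lk\leq\uk$ and $\rr$ such that each pair $(\hat Q,Q)$ among $(\hat\Sigma_x,\Sigma_x)$, $(\hat\Sigma_y,\Sigma_y)$, $(\hat\Sigma,\Sigma)$ satisfies the following.
\begin{enumerate}
\item $\lk\|v\|_2^2\leq\hat Q[v]\leq\uk\|v\|_2^2$ whenever $\|v\|_0\leq s+s_\star$.
\item $|\mathsf{Tr}((\hat Q-Q)D)|\leq\rr\|D\|_{\mathsf F}$ whenever $D$ has rank at most $2$ and is supported on $J\times J$, for an index set $J$ with $|J|\leq s+s_\star$.
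\end{enumerate}
\end{assumption}

Here $\|\cdot\|_{\mathsf F}$ is the Frobenius norm. We will use H\ref{H3}-(2) only with $D=vv^\T$.

\begin{theorem}\label{thm:1}
Assume H\ref{H1}-H\ref{H3}, $0<\sigma_n\leq p$ and $p^{\uu-1}>2$. Set
\[\epsilon\eqdef\frac{\rr}{\gap},\qquad K\eqdef\frac{\uk}{\lk},\qquad C_0\eqdef\frac{32\sqrt{2K}}{\lk}.\]
If $M\geq C_0$ satisfies
\begin{equation}\label{cond:ss}
L\eqdef\frac{M^2}{8\,\gap}\left(\frac{\lk}{\uk}\right)^2\sigma_n\rr^2\;\geq\;s_\star(\uu+1)\log(p),
\end{equation}
then
\[\Pi\left(\left\|\frac{\theta_\delta\theta_\delta^\T}{\|\theta_\delta\|_2^2}-\theta_\star\theta_\star^\T\right\|_{\mathsf F}>M\epsilon\;\Big\vert\;{\bf Z}\right)\leq2e^{-(2K-1)L}\leq2e^{-L}\leq\frac{2}{p^{s_\star(\uu+1)}}.\]
\end{theorem}
\begin{proof}
See Section \ref{sec:proof:thm}.
\end{proof}

Theorem \ref{thm:1} contains (\cite[Theorem 2]{za}). That result gives the last two bounds for an unspecified $C_0$ depending on $\lk$ and $\uk$, under the additional conditions $\sigma_n\geq1$ and $p\geq\max(c_0,es_\star)$ for some constant $c_0$. The consequences drawn there for the posterior mean of the projector, and for the minimax rate with sample covariance matrices, therefore carry over.

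\subsection{Connection with the original proof}
The proof in (\cite[Supplement, Section S-1.1]{za}) and ours need the same three estimates, but obtain them differently.

The first is an upper bound on $\Rn(\theta)-\Rn(\theta_\star)$. The original proof splits this difference into three terms involving the four denominators $B[\theta]$, $B[\theta_\star]$, $\hat B[\theta]$ and $\hat B[\theta_\star]$, splits the last term again, and compares rank-one matrices under several normalizations. We use instead the identity (\ref{eq:identity}), which has no denominator and one error term. The second is a lower bound on the same difference. It has its own expansion in the original proof, whereas here it is a special case of the inequality that bounds our error term. The third is the prior mass of a cone around $\theta_\star$. Polar coordinates, the formula for the area of a spherical cap and Gamma functions are replaced by the inclusion of one ball in another.

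Two details are also made explicit. The original proof applies the bounds $\lk$ and $\uk$ to the population matrix $B$, although H\ref{H3} states them for the estimators; we apply them only to $\hat B$. We also treat the empty model $\delta=0$, which has positive prior mass and for which $\theta_\delta$ cannot be normalized.

\section{Conclusion}\label{sec:conc}
We have derived the contraction theorem of (\cite{za}) from the spectral theorem, a polarization inequality and a ratio of volumes. The argument uses the Gaussian slab only through the fact that its direction is uniform. Theorem \ref{thm:1} therefore holds unchanged if, given $\delta$, the selected coordinates have any spherically symmetric density.

\begin{thebibliography}{99}
\bibitem{ball} K. Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, MSRI Publications 31, pages 1--58. Cambridge University Press, 1997.
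\bibitem{gmrz} C. Gao, Z. Ma, Z. Ren, and H. H. Zhou. Minimax estimation in sparse canonical correlation analysis. \emph{Annals of Statistics}, 43:2168--2197, 2015.
\bibitem{gmz} C. Gao, Z. Ma, and H. H. Zhou. Sparse CCA: adaptive estimation and computational barriers. \emph{Annals of Statistics}, 45:2074--2101, 2017.
\bibitem{ggv} S. Ghosal, J. K. Ghosh, and A. W. van der Vaart. Convergence rates of posterior distributions. \emph{Annals of Statistics}, 28:500--531, 2000.
\bibitem{hotelling} H. Hotelling. Relations between two sets of variates. \emph{Biometrika}, 28:321--377, 1936.
\bibitem{ka} A. V. Knyazev and M. E. Argentati. On proximity of Rayleigh quotients for different vectors and Ritz values generated by different trial subspaces. \emph{Linear Algebra and its Applications}, 415:82--95, 2006.
\bibitem{llc} Z. Liu, W. Li, and J. Chen. Generalized eigenvalue problems with generative priors. In \emph{Advances in Neural Information Processing Systems}, 2024. arXiv:2411.01326.
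\bibitem{tan} K. M. Tan, Z. Wang, H. Liu, and T. Zhang. Sparse generalized eigenvalue problem: optimal statistical rates via truncated Rayleigh flow. \emph{Journal of the Royal Statistical Society, Series B}, 80:1057--1086, 2018.
\bibitem{vulei} V. Q. Vu and J. Lei. Minimax rates of estimation for sparse PCA in high dimensions. In \emph{Proceedings of AISTATS}, 2012. arXiv:1202.0786.
\bibitem{zak} P. Zhu, M. E. Argentati, and A. V. Knyazev. Bounds for the Rayleigh quotient and the spectrum of self-adjoint operators. \emph{SIAM Journal on Matrix Analysis and Applications}, 34:244--256, 2013.
\bibitem{za} Q. Zhu and Y. Atchad\'e. Minimax quasi-Bayesian estimation in sparse canonical correlation analysis via a Rayleigh quotient function. \emph{Journal of the American Statistical Association}, 119:2647--2657, 2024. arXiv:2010.08627.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}
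Set $\tau\eqdef\rr/\lk$, and
\[\bRn(\theta)\eqdef\Rn(\theta)-\Rn(\theta_\star),\qquad
d(\theta)\eqdef\frac1{\sqrt2}\left\|\frac{\theta\theta^\T}{\|\theta\|_2^2}-\theta_\star\theta_\star^\T\right\|_{\mathsf F}.\]
If $\|v\|_0\leq s+s_\star$, then H\ref{H3}, applied to $v$ and to its two blocks, gives
\begin{equation}\label{eq:forms}
\lk\|v\|_2^2\leq\hat B[v]\leq\uk\|v\|_2^2,\qquad
\max\left(|(\hat B-B)[v]|,\,|(\hat\Sigma-\Sigma)[v]|\right)\leq\tau\hat B[v].
\end{equation}
For $\theta\neq0$, expanding the square gives $d(\theta)^2=1-(\theta^\T\theta_\star)^2/\|\theta\|_2^2$. Thus $d(\theta)$ is the sine of the Euclidean angle between $\theta$ and $\theta_\star$:
\begin{equation}\label{eq:sine}
d(\theta)=\min_{t\in\rset}\frac{\|\theta-t\theta_\star\|_2}{\|\theta\|_2}=\min_{t\in\rset}\|\theta_\star-t\theta\|_2.
\end{equation}
For $1\leq\|\theta\|_0\leq s$, let $h(\theta)\in[0,1]$ be the sine of the corresponding sample angle, defined by $h(\theta)^2\eqdef\min_t\hat B[\theta-t\theta_\star]/\hat B[\theta]$. By (\ref{eq:forms}) and (\ref{eq:sine}),
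\begin{equation}\label{eq:compare}
d(\theta)/\sqrt K\leq h(\theta)\leq\sqrt K\,d(\theta).
\end{equation}

\subsection{Proof of Theorem \ref{thm:1}}\label{sec:proof:thm}
Let $\delta_\star\in\Delta_s$ be the indicator vector of the support of $\theta_\star$, and consider the far and near events
\[\mathcal F\eqdef\{(\delta,\theta):\sqrt2\,d(\theta_\delta)>M\epsilon\},\qquad
\mathcal N\eqdef\{(\delta,\theta):\delta=\delta_\star,\;\theta_\delta\neq0,\;d(\theta_\delta)\leq2/p\}.\]
Note that $L=\sigma_n\,\gap\,M^2\epsilon^2/(8K^2)$. Also $L\geq2\log(8)>4$ by (\ref{cond:ss}), since $s_\star\geq2$ and $p^{\uu+1}>2p^2\geq8$.

Suppose that $1\leq\|v\|_0\leq s$ and $\sqrt2\,d(v)>M\epsilon$. By (\ref{eq:compare}), $h(v)>M\epsilon/\sqrt{2K}\geq32\tau/\gap$. The upper bound of Lemma \ref{lem:quot} below then gives
\begin{equation}\label{eq:far}
\sigma_n\bRn(v)\leq-\tfrac34\,\sigma_n\,\gap\,h(v)^2\leq-3KL.
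\end{equation}
The vector $0$ reduces to this case. Indeed, setting a block of $\theta_\star$ of largest Euclidean norm to zero yields $v\neq0$ with $\Rn(v)=0=\Rn(0)$ and $d(v)^2=1-\|v\|_2^2\geq1/2=d(0)^2$. Hence $\sigma_n\bRn(\theta_\delta)\leq-3KL$ on all of $\mathcal F$.

On $\mathcal N$, the lower bound of Lemma \ref{lem:quot}, together with (\ref{eq:compare}) and $\sigma_n\leq p$, gives $\sigma_n\bRn(\theta_\delta)\geq-4\sqrt K\geq-KL$. By Lemma \ref{lem:prior} and (\ref{cond:ss}), $\pi(\mathcal N)\geq e^{-L}/2$. It follows from (\ref{eq:post}) that
\[\Pi(\mathcal F\vert{\bf Z})\leq\frac{\int_{\mathcal F}e^{\sigma_n\bRn(\theta_\delta)}\mathrm d\pi}{\int_{\mathcal N}e^{\sigma_n\bRn(\theta_\delta)}\mathrm d\pi}\leq\frac{e^{-3KL}}{e^{-KL}\,e^{-L}/2}=2e^{-(2K-1)L}.\]
The other two inequalities of the theorem follow from $K\geq1$ and (\ref{cond:ss}).\hfill$\square$

\medskip
It remains to prove the two lemmas. The first bounds the Rayleigh quotient on both sides.

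\begin{lemma}\label{lem:quot}
Assume H\ref{H1}-H\ref{H3}. If $1\leq\|\theta\|_0\leq s$ and $h=h(\theta)$, then
\[-2h\;\leq\;\bRn(\theta)\;\leq\;-\gap\,h^2+8\tau h.\]
\end{lemma}
\begin{proof}
The bounds (\ref{eq:forms}) hold on $V\eqdef\mathrm{span}(\theta,\theta_\star)$, so $\hat B$ defines an inner product on $V$. Let $w$ and $w_\star$ be multiples of $\theta$ and $\theta_\star$ with $\hat B[w]=\hat B[w_\star]=1$. Then $h^2=1-c^2$, where $c\eqdef w^\T\hat Bw_\star$.

Suppose that $Q$ is symmetric and $|Q[v]|\leq q\hat B[v]$ on $V$. In a $\hat B$-orthonormal basis of $V$ this form has eigenvalues in $[-q,q]$, and hence operator norm at most $q$. Therefore
\begin{equation}\label{eq:polar}
|Q[w]-Q[w_\star]|=|(w-w_\star)^\T Q(w+w_\star)|\leq q\sqrt{(2-2c)(2+2c)}=2qh.
\end{equation}
By H\ref{H1} we may take $Q=\hat A$ and $q=1$, which proves the lower bound.

For the upper bound, put $\mu\eqdef1+\lambda_1\leq2$, and
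\[G\eqdef\mu B-\Sigma,\qquad E\eqdef(\hat\Sigma-\Sigma)-\mu(\hat B-B).\]
For $v\in\rset^p$ with blocks $v_x,v_y$ we have $A[v]\leq2\lambda_1\sqrt{\Sigma_x[v_x]\Sigma_y[v_y]}\leq\lambda_1B[v]$, with equality at $\theta_\star$. So $\mu$ is the largest eigenvalue of $S$, with eigenvector $B^{1/2}w_\star$. In particular $G[w_\star]=0$ and $\gap\leq\mu\leq2$. Since $G=B^{1/2}(\mu I_p-S)B^{1/2}$, and the other eigenvalues of $\mu I_p-S$ are at least $\gap$,
\begin{equation}\label{eq:curv}
G[w]\geq\gap\,\min_{t\in\rset}B[w-tw_\star].
\end{equation}
This minimum is at least $(1-\tau)h^2$, by (\ref{eq:forms}) if $\tau\leq1$, and trivially otherwise. Now $\hat\Sigma=\mu\hat B-G+E$ and $\hat B[w]=\hat B[w_\star]=1$, so
\begin{equation}\label{eq:identity}
\bRn(\theta)=\hat\Sigma[w]-\hat\Sigma[w_\star]=-G[w]+\left(E[w]-E[w_\star]\right).
\end{equation}
By (\ref{eq:forms}) we may take $Q=E$ and $q=3\tau$ in (\ref{eq:polar}). Using $\gap\,h\leq2$, we obtain
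\[\bRn(\theta)\leq-\gap\,(1-\tau)h^2+6\tau h\leq-\gap\,h^2+8\tau h.\qedhere\]
\end{proof}

The second lemma bounds the prior mass of the near event.

\begin{lemma}\label{lem:prior}
If $s\geq s_\star$ and $p^{\uu-1}>2$, then $\pi(\mathcal N)\geq\frac12\,p^{-s_\star(\uu+1)}$.
\end{lemma}
\begin{proof}
Since $\sum_{\delta\in\Delta_s}p^{-\uu\|\delta\|_0}\leq(1+p^{-\uu})^p\leq e^{1/2}<2$, we have $\pi(\delta=\delta_\star)\geq\frac12p^{-\uu s_\star}$.

Let $U$ be uniform on the unit ball of the $s_\star$-dimensional space of vectors supported on $\delta_\star$. Given $\delta=\delta_\star$, the direction of $\theta_\delta$ is uniform in that space, so $d(\theta_\delta)$ has the distribution of $d(U)$; both vectors are non-zero almost surely. As $p\geq2$, the unit ball contains the ball with center $\theta_\star/2$ and radius $1/p$, and $U$ falls in the latter with probability $p^{-s_\star}$. On that event (\ref{eq:sine}) gives $d(U)\leq\|\theta_\star-2U\|_2\leq2/p$. Hence $\pi(\mathcal N\mid\delta=\delta_\star)\geq p^{-s_\star}$.
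\end{proof}

\end{document}
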